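# Worst-case optimality of K-adaptability among cost-independent MILP formulations under objective uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two-stage robust mixed-binary problems with polyhedral objective uncertainty, binary linking variables and nonnegative costs. $K$-adaptability approximates them by copying the $q$ binary recourse variables $K$ times. We show that it is worst-case optimal among mixed-integer linear formulations whose constraints do not depend on the nominal recourse costs. For every uncertainty polytope and every $\beta\ge1$, the best approximation guarantee of polynomial-size formulations with $\beta q$ integer variables beyond the first stage is exactly that of $\lfloor\beta\rfloor$-adaptability.

With $S$ uncertain parameters, an exact formulation with $m$ inequalities may need $S(q-\log m-O(\log Sq))$ integer variables. This is tight on our instances, where $K$-adaptability and the Dantzig-Wolfe formulation are the two ends of the optimal trade-off. We also prove lower bounds for branch-and-cut trees with a limited number of sparse split cuts per path, when the formulation has few integer variables or branching is on single binary variables. These results are unconditional.

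Finally, we consider polynomial-time reformulations that may read the costs but must return recourse solutions. Under a nonuniform nondeterministic exponential time hypothesis, exact ones need $\Omega(M^2)$ binary variables for $M$ binary recourse variables.

## 1 Introduction and literature review

In two-stage robust optimization, some decisions are postponed until the uncertain parameters have been observed. When these decisions are discrete, a common approach is to prepare $K$ recourse solutions in advance and later use the best one. This approach, called $K$-adaptability, gives a compact mixed-integer linear program (MILP) when only the objective is uncertain. Its price is one copy of the binary recourse variables per prepared solution, and many copies may be needed.

**Example 1.1.** One of $S$ facilities must be chosen in the second stage. Facility $i$ costs $\xi_i$, where $\xi$ lies in the simplex $\Delta^S=\{\xi\ge0:\sum_i\xi_i=1\}$. The two-stage value is $1/S$. If only $K\le S$ facilities are prepared, the adversary spreads its budget over them and the value is $1/K$.

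Example 1.1 exposes a weakness of $K$-adaptability but says nothing about other formulations, since a small linear program solves it. We ask whether the copies are an artifact of the method or a cost that every MILP must pay.

The relevant literature has two strands. The first concerns solution methods. Finite adaptability was introduced in [5] and developed for binary recourse in [16]. Under objective uncertainty it is exact once $K$ exceeds the dimension of the uncertainty or of the recourse [6, 16]. Guarantees for smaller $K$ are given in [21], and further bounds on the number of policies in [22]. Complexity classifications appear in [15, 25].

Our starting point is the work of Arslan and Detienne [2]. They convexify the recourse set, solve the resulting model by branch-and-price (see also [20]), and prove NP-completeness through Carathéodory's theorem. In their experiments, $K$-adaptability finds good solutions but converges up to four orders of magnitude more slowly. They ask how far from optimal it can be, and whether other formulations can repair its convergence.

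The second strand concerns lower bounds for arbitrary formulations, initiated for linear programs in [27]. Lower bounds on the number of integer variables were obtained in [18], [8] and [26]. For example, compact formulations of matchings or cuts on $N$ nodes need $\Omega(N/\log N)$ integer variables [8]. These bounds concern deterministic problems and lose at least a logarithmic factor. Exponential lower bounds for branching on general disjunctions are proved in [10, 11] for particular formulations. In [9], the Sherali-Adams hierarchy is shown to be optimal among linear programs for constraint satisfaction. We prove a statement of the same kind for $K$-adaptability.

We study the problem class of [2],

$$\operatorname{val}(f)=\min_{x\in\mathcal X}\ c^{\top}x+\max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)}\ (f+Q\xi)^{\top}y. \tag{1}$$

Here $\mathcal X$ and $\mathcal Y$ are bounded mixed-binary sets, $\Xi$ is a polytope, and $\mathcal Y(x)=\{y\in\mathcal Y: Hy\le d-Tx_1\}$ with $x_1$ binary. We denote by $q$ the number of binary variables of $\mathcal Y$. Logarithms are in base 2.

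Our main result, Theorem 1, starts from any example with nonnegative costs on which $K$-adaptability has a gap. It builds an instance with the same uncertainty set on which every cost-independent formulation that improves on this gap pays for $K+1$ copies of the recourse. The bound has the exact leading constant, even for unbounded integer variables. Theorem 2 is a conditional counterpart for reformulations that depend on the costs. We know of no published lower bound over all formulations of (1).

**Remark 1.1.** *These are worst-case results. The instances of Theorem 1 are constructed for the purpose and have many continuous recourse variables. Particular applications may admit better formulations.*

Section 2 defines the formulations, constructs the instances and analyzes a single branch-and-cut node. Section 3 proves the main theorems, and Section 4 concludes.

## 2 Methodological development

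### 2.1 Formulations and their guarantees

We call $f$ *admissible* if $c^\top x+(f+Q\xi)^\top y\ge0$ for all feasible $x,y$ and all $\xi\in\Xi$. A *formulation* of (1) is a program

$$\min\{\theta(w)+f^\top y(w):\ w\in P,\ z(w)\in\mathbb Z^t\},\qquad P=\{w\in\mathcal W: h_j(w)\ge0,\ j=1,\dots,m\}, \tag{2}$$

where $\mathcal W$ is an affine space, $m\ge1$, and $\theta,y,z,h_j$ are affine maps. These objects may depend arbitrarily on all data except $f$. Continuous variables, equations and coefficient sizes are unrestricted.

The formulation has *guarantee* $\alpha\ge1$ if, for every admissible $f$, the minimum exists and lies in $[\operatorname{val}(f),\alpha\operatorname{val}(f)]$. It is *exact* if $\alpha=1$. Relaxations are covered by rescaling their objective. The $K$-adaptability models of [16] and the Dantzig-Wolfe models of [2] have the form (2).

A *base* is a finite list $b_1,\dots,b_L$ of nonnegative affine functions on $\Xi$. For nonempty $I\subseteq[L]=\{1,\dots,L\}$, define

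$$v(I)=\max_{\xi\in\Xi}\min_{i\in I}b_i(\xi),\qquad v=v([L]),\qquad v_K=\min_{1\le |I|\le K}v(I).$$

Let $\rho_K(\Xi)$ be the supremum of $v_K/v$ over all bases with $v>0$. This is the worst-case ratio of $K$-adaptability over $\Xi$. The next proposition collects upper bounds, using arguments close to those of [16, 21].

**Proposition 2.1.** *(a) We have $\rho_K(\Xi)\le\max\{1,(\dim\Xi+1)/K\}$, with equality for $\Xi=\Delta^S$.*

*(b) For $0\le\ell\le q$, problem (1) has a formulation with guarantee $\rho_K(\Xi)$ and $K(q-\ell)$ binary variables besides those of $\mathcal X$. Its size is $2^\ell K$ times a polynomial in the input size.*

*Proof.* (a) By the minimax theorem, $v(I)$ is the minimum of $\max_\xi\sum_i\lambda_ib_i(\xi)$ over probability vectors $\lambda$ supported on $I$. The affine functions on $\Xi$ form a space of dimension $D=\dim\Xi+1$. An optimal combination for $I=[L]$ lies on the boundary of $\operatorname{conv}\{b_i\}$ in this space, since subtracting a positive constant would improve it. It can therefore be written with at most $D$ terms.

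If $K\le D$, its $K$ largest weights sum to at least $K/D$. Dropping the other terms and renormalizing gives $v_K\le(D/K)v$. Example 1.1 gives equality for the simplex.

(b) For $k\in[K]$, introduce $z^k\in\{0,1\}^{q-\ell}$. For each $k$ and each $\pi\in\{0,1\}^\ell$, introduce a vector $y^{k\pi}$ and a weight $\lambda_{k\pi}\ge0$, with all weights summing to one. Impose on $y^{k\pi}$ the linear constraints and bounds of $\mathcal Y(x)$, with right-hand sides multiplied by $\lambda_{k\pi}$. Require its $q$ binary coordinates to equal $\lambda_{k\pi}(\pi,z^k)$.

Every product here involves a weight and a binary variable, so it can be linearized exactly. Put $y=\sum y^{k\pi}$ and dualize the maximization over $\Xi$. The feasible vectors $y$ lie in $\operatorname{conv}\mathcal Y(x)$ and include all convex combinations of $K$ points of $\mathcal Y(x)$. The guarantee follows by fixing an optimal $x$ and taking as a base the total costs of the vertices of $\operatorname{conv}\mathcal Y(x)$. □

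The case $\ell=0$ is $K$-adaptability. The case $\ell=q$ describes $\operatorname{conv}\mathcal Y(x)$ by enumeration, as a Dantzig-Wolfe formulation does.

### 2.2 A hard instance via lifting

Fix a base with values in $[0,1]$ and $v>0$, and integers $K,q,n$ with

$$1\le K<L,\qquad r:=q-\lceil\log L\rceil\ge1,\qquad n\ge\max\{Lq,1/v\}. \tag{3}$$

We call the indices $i\in[L]$ *modes*. Each mode receives $2^r$ configurations, represented by nearly orthogonal vectors constructed as in [1].

Put $\mu=n^{-20}$, and let $\mathbb F$ be a field of characteristic two with $n^{21}\le|\mathbb F|<2n^{21}$. Read $a\in\{0,1\}^r$ as a polynomial of degree less than $r$, and define the unit vector

$$u_a(\zeta,\zeta')=|\mathbb F|^{-1}(-1)^{\operatorname{Tr}(a(\zeta)\zeta')},\qquad(\zeta,\zeta')\in\mathbb F^2.$$

Summing over $\zeta'$ shows that $\langle u_a,u_{a'}\rangle$ is the fraction of $\zeta\in\mathbb F$ with $a(\zeta)=a'(\zeta)$. Hence

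$$0\le\langle u_a,u_{a'}\rangle\le\mu\qquad(a\ne a'). \tag{4}$$

The *lifted instance* has no first-stage variables. A recourse solution is a pair $(i,a)$, represented by $s\in\mathbb R^L$ and $p=(p_1,\dots,p_L)$. Here $s$ is the $i$th unit vector, $p_i=u_a$, and the other blocks of $p$ vanish.

This set has a description of size $n^{O(1)}$ whose only binary variables are the $q$ bits of $(i,a)$:

- Impose $s\ge0$ and $\sum_is_i=1$, and bound $s_i$ by each literal in the binary encoding of $i$.
- Each coordinate of $u_a$ is an affine function of a parity of bits of $a$. Compute it by a chain of exclusive-or gates, each using one continuous variable and four inequalities.
- Impose $\sum_ip_i=u_a$, and bound each coordinate of $p_i$ in absolute value by $s_i$.

For a linear function $f$ of $(s,p)$, the cost of $(i,a)$ is $b_i(\xi)+f(i,a)$. The constant terms of the $b_i$ are a fixed part of the nominal costs, which we absorb into $\theta$. We call $f$ *nonnegative* if $f(i,a)\ge0$ for all $(i,a)$. Such an $f$ is admissible, and $\operatorname{val}(f)\ge v>0$. We abbreviate $f^\top y(w)$ to $f(w)$.

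For the rest of Section 2, we fix a formulation of the lifted instance that improves on $K$-adaptability.

**Assumption 2.1.** *The formulation has a guarantee $\alpha$ with $\alpha v\le v_K-1/n$.*

Let $\mathcal A=(\{0,1\}^r)^L$, so that $|\mathcal A|\le2^n$. An element $\mathbf a=(a_1,\dots,a_L)$ names one configuration per mode. We first show that the formulation must be able to represent $K+1$ of them at once.

**Proposition 2.2.** *For every $\mathbf a\in\mathcal A$, there is a feasible point $w^{\mathbf a}$ of (2) whose values $(\theta^{\mathbf a},s^{\mathbf a},p^{\mathbf a})$ satisfy:*

*(a) $f(w^{\mathbf a})\ge0$ for every nonnegative $f$;*

*(b) $0\le\theta^{\mathbf a}\le1$ and $\|p^{\mathbf a}\|\le\sum_is^{\mathbf a}_i\le2n^2$;*

*(c) $\langle u_{a_i},p^{\mathbf a}_i\rangle\ge1/(4n^2)$ for at least $K+1$ modes $i$.*

*Proof.* Every feasible $w$ satisfies $\theta(w)+f(w)\ge\operatorname{val}(f)\ge0$ for every nonnegative $f$. Taking $f=0$ gives $\theta(w)\ge0$, and scaling $f$ gives $f(w)\ge0$. The functions $s_i-\langle u,p_i\rangle$ with $\|u\|\le1$ are nonnegative, so $\|p_i\|\le s_i$ at $w$.

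For $|I|=K$, the function $\sum_{i\notin I}s_i$ has optimal value $v(I)$, because the base takes values in $[0,1]$. Thus every feasible point satisfies

$$\theta+\sum_{i\notin I}s_i\ge v_K. \tag{5}$$

Let $w^{\mathbf a}$ be optimal in (2) for the nonnegative function

$$f=\frac1{2n^2}\sum_is_i+4n^2\sum_i\big(s_i-\langle u_{a_i},p_i\rangle\big).$$

We have $\operatorname{val}(f)=v+1/(2n^2)$ and $\alpha\le1/v\le n$. Therefore

$$\theta^{\mathbf a}+f(w^{\mathbf a})\le v_K-\frac1{2n}\le1.$$

All terms on the left are nonnegative. This proves (b), and also gives $s^{\mathbf a}_i-\langle u_{a_i},p^{\mathbf a}_i\rangle\le1/(4n^2)$ for every $i$.

Apply (5) to the indices $I$ of the $K$ largest $s^{\mathbf a}_i$. The remaining entries sum to at least $1/(2n)$, so the $K+1$ largest entries are all at least $1/(2n^2)$. This proves (c). □

We call the modes in (c) *active* for $\mathbf a$, and we identify $\mathbf a$ with the point $w^{\mathbf a}$.

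### 2.3 Random costs

Let $g=(g_1,\dots,g_L)$ be a vector of independent uniform signs with the same dimension as $p$, and put

$$f^g=n\sum_is_i+\langle g,p\rangle.$$

We call $g$ *regular* if $|\langle g_i,u_a\rangle|\le n$ for all $i,a$. By Hoeffding's inequality, this fails with probability at most $2^{q+1}e^{-n^2/2}$.

The objective value of $w^{\mathbf a}$ is

$$F_g(\mathbf a)=F^0(\mathbf a)+\langle g,p^{\mathbf a}\rangle,\qquad F^0(\mathbf a)=\theta^{\mathbf a}+n\sum_is_i^{\mathbf a}\in[0,3n^3].$$

For regular $g$, both $f^g$ and $f^{-g}$ are nonnegative. Proposition 2.2 then gives

$$0\le F_g(\mathbf a)\le5n^3. \tag{6}$$

A linear programming proof of $F_g\ge0$ writes $F_g$ as a nonnegative combination of slacks [27]. We show that a short list of slacks can do this only on a small set. The proof measures correlation with $\langle u_a,g_i\rangle$, a degree-one version of the pseudo-calibration idea of [3].

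**Proposition 2.3.** *Let $n$ exceed a suitable absolute constant, and let $1\le J\le4^n$. Fix $\mathcal T\subseteq\mathcal A$ and functions $\psi_1,\dots,\psi_J:\mathcal T\to\mathbb R_+$, and suppose that*

$$|\mathcal T|>\Big(\frac{2LJ}{\mu2^r}\Big)^{K+1}|\mathcal A|.$$

*The probability that $g$ is regular and that some nonnegative combination of the $\psi_e$ is within $1/(32n^3)$ of $F_g$ throughout $\mathcal T$ is at most $\exp(-n^4)$.*

*Proof.* Put $\nu=2J/\mu$. For each mode $i$, consider the set of values $a_i$ taken by those $\mathbf a\in\mathcal T$ for which $i$ is active. If all these sets had at most $\nu$ elements, Proposition 2.2(c) would give

$$|\mathcal T|\le L^{K+1}\nu^{K+1}2^{r(L-K-1)},$$

contrary to the hypothesis. Hence there are a mode $i$ and a set $\mathcal U\subseteq\mathcal T$ of $\nu$ points, all active at $i$, with distinct values $a_i$. Write $u^{\mathbf a}=u_{a_i}$.

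For each $e$, mark the $1/\mu$ points of $\mathcal U$ with the largest values of $\psi_e$. The set $\mathcal U'$ of unmarked points has at least $\nu/2$ elements. With $\Psi_e=\sum_{\mathbf a\in\mathcal U}\psi_e(\mathbf a)$, we have $\psi_e\le\mu\Psi_e$ on $\mathcal U'$. By (4),

$$\Big\|\sum_{\mathbf a\in\mathcal U'}\psi_e(\mathbf a)u^{\mathbf a}\Big\|^2\le\sum_{\mathbf a\in\mathcal U'}\psi_e(\mathbf a)^2+\mu\Psi_e^2\le2\mu\Psi_e^2.$$

Hoeffding's inequality shows that, except with probability $J\exp(-n^8/4)$,

$$\sum_{\mathbf a\in\mathcal U'}\psi_e(\mathbf a)\langle u^{\mathbf a},g_i\rangle\le n^{-6}\Psi_e\qquad\text{for all }e. \tag{7}$$

Now consider

$$X(g)=\frac1\nu\sum_{\mathbf a\in\mathcal U'}\langle u^{\mathbf a},g_i\rangle F_g(\mathbf a).$$

Since $i$ is active throughout $\mathcal U'$,

$$\mathbb EX=\frac1\nu\sum_{\mathbf a\in\mathcal U'}\langle u^{\mathbf a},p_i^{\mathbf a}\rangle\ge\frac1{8n^2}.$$

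The function $X$ is a linear form plus a quadratic form in $g$, and the two are uncorrelated. By (4), the linear form has variance at most $(1/\nu+\mu)(3n^3)^2\le18\mu n^6$. The quadratic form has matrix $\nu^{-1}\sum_{\mathcal U'}u^{\mathbf a}(p^{\mathbf a})^\top$, padded with zero rows. Its variance is at most twice the squared Frobenius norm of this matrix, hence at most $2(1/\nu+\mu)(2n^2)^2\le16\mu n^4$. Thus $X$ has standard deviation at most $5n^{-7}$.

A polynomial of degree at most two in uniform signs deviates from its mean by more than $x$ standard deviations with probability at most $\exp(-x/3)$, for $x\ge6$ [24, Theorem 9.23]. Consequently, except with probability $\exp(-n^5/240)$,

$$X(g)\ge\frac1{16n^2}. \tag{8}$$

Suppose that $g$ is regular, that (7) holds, and that $G=\sum_e\gamma_e\psi_e$ with $\gamma\ge0$ is within $1/(32n^3)$ of $F_g$ on $\mathcal T$. Then (6) and (7) give

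$$X(g)\le\frac{n^{-6}}\nu\sum_{\mathbf a\in\mathcal U}G(\mathbf a)+\frac n{32n^3}\le\frac6{n^3}+\frac1{32n^2}.$$

For $n>192$ this contradicts (8). The two exceptional probabilities sum to at most $\exp(-n^4)$ for large $n$. □

### 2.4 Branch-and-cut nodes

A *node* is a relaxation

$$\{w\in P:\ z(w)\in Z,\ \varphi_1(w)\ge0,\ \varphi_2(w)\ge0,\dots\},$$

where $Z$ is a polyhedron and the $\varphi_k$ are cuts. The root has $Z=\mathbb R^t$ and no cuts. A *branching* replaces $Z$ by finitely many subpolyhedra that cover its integer points. A *split* is the disjunction that an integer linear form in $z$ is at most some integer or at least the next one. A *cut* is an affine inequality valid for the current node on both sides of a split, and it is inherited by descendants. All branchings and cuts may depend on the costs.

A node is *closed* if the objective is nonnegative on it, which includes the case of an empty node. A tree is *complete* if all its leaves are closed. For regular $g$ the optimal value is positive, so every tree that proves optimality is complete.

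Put

$$J=2(n+1)(m+1),\qquad\delta=\Big(\frac{2LJ}{\mu2^r}\Big)^{K+1}. \tag{9}$$

Fix $\mathcal T_0\subseteq\mathcal A$. We call a node *simple for* $\mathcal T_0$ if both of the following hold:

- It has at most $n$ cuts, each from a split on at most $n$ variables.
- Either $t\le n$, or the constraints defining $Z$ involve only variables that are constant on $\mathcal T_0$.

**Proposition 2.4.** *Let $n$ exceed a suitable absolute constant, and let $m,t\le2^n$. The probability that $g$ is regular and that some node, closed for $f^g$ and simple for $\mathcal T_0$, contains more than $\delta|\mathcal A|$ points of $\mathcal T_0$ is at most $2^{O(n^3)}\exp(-n^4)$.*

*Proof.* The node depends on $g$, so Proposition 2.3 does not apply directly. We reduce all such nodes to $2^{O(n^3)}$ cases that do not depend on $g$.

*Step 1: a nonnegative representation.* Take such a node. Add trivial cuts until there are exactly $n$, and let $\varphi_{n+1}$ be the objective. For $k=n+1$, take both sides of the split to be $\mathbb R^t$.

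For $k\le n+1$ and $\sigma\in\{0,1\}$, the function $\varphi_k$ is nonnegative on the polyhedron defined by $P$, by $Z$, by the earlier cuts and by side $\sigma$ of split $k$. If this polyhedron is nonempty, Farkas' lemma gives the identity

$$\varphi_k=\sum_j\pi_{k\sigma j}h_j+\sum_{k'<k}\kappa_{k\sigma k'}\varphi_{k'}+\lambda_{k\sigma}(z)\qquad\text{on }\mathcal W. \tag{10}$$

Here $\pi,\kappa\ge0$. The affine function $\lambda_{k\sigma}$ is a nonnegative combination of the constant 1, the inequalities of $Z$ and the inequality of side $\sigma$. If one side is empty, all feasible points of the node lie on the other, and we use the identity of that side for both values of $\sigma$. Since the node is simple, $\lambda_{k\sigma}$ agrees on $\mathcal T_0$ with an affine function of at most $n$ variables.

Let $\mathcal T$ be the set of $\mathbf a\in\mathcal T_0$ such that, for every $k$, some $\sigma$ satisfies $\lambda_{k\sigma}(z(w^{\mathbf a}))\ge0$. Denote the least such $\sigma$ by $\sigma_k(\mathbf a)$. The set $\mathcal T$ contains all points of $\mathcal T_0$ in the node, so $|\mathcal T|>\delta|\mathcal A|$.

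On $\mathcal T$, define nonnegative weights by

$$W_{n+1}=1,\qquad W_k(\mathbf a)=\sum_{k'>k}W_{k'}(\mathbf a)\,\kappa_{k',\sigma_{k'}(\mathbf a),k}.$$

Back-substitution in (10) gives

$$F_g(\mathbf a)=\sum_kW_k(\mathbf a)\Big[\sum_j\pi_{k,\sigma_k(\mathbf a),j}\,h_j(w^{\mathbf a})+\lambda_{k,\sigma_k(\mathbf a)}(z(w^{\mathbf a}))\Big].$$

Thus $F_g=\sum_e\gamma_e\psi_e$ on $\mathcal T$ with $\gamma\ge0$, where the $\psi_e$ are the $J$ nonnegative functions

$$\mathbf 1[\sigma_k(\mathbf a)=\sigma]\,W_k(\mathbf a)\,h_j(w^{\mathbf a})\qquad\text{and}\qquad\mathbf 1[\sigma_k(\mathbf a)=\sigma]\,W_k(\mathbf a)\,\lambda_{k\sigma}(z(w^{\mathbf a})).$$

*Step 2: rounding.* Put $\Lambda=160n^6J$ and $\hat\psi_e=\lfloor\Lambda\psi_e/\max\psi_e\rfloor$, with $\hat\psi_e=0$ if $\psi_e=0$. By (6), $\gamma_e\max\psi_e\le5n^3$ for every $e$. Hence $F_g$ is within $5n^3J/\Lambda=1/(32n^3)$ of a nonnegative combination of the $\hat\psi_e$ on $\mathcal T$.

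*Step 3: counting.* The tuple $(\mathcal T,\hat\psi_1,\dots,\hat\psi_J)$ does not involve the multipliers $\pi$. It is determined by the supports of the $\lambda_{k\sigma}$, for which there are $2^{O(n^3)}$ choices, and by $O(n^2)$ real parameters. These parameters are $\kappa$ and the coefficients of the $\lambda_{k\sigma}$.

We use the fact that $N$ polynomials of degree at most $\Delta\ge1$ in $D$ real variables have at most $(50\Delta N)^D$ sign patterns [23, Theorem 6.2.1]. The signs of the $2^{O(n)}$ numbers $\lambda_{k\sigma}(z(w^{\mathbf a}))$ determine $\mathcal T$ and all $\sigma_k$. Once these are fixed, each $\psi_e(\mathbf a)$ is a polynomial of degree at most $n+1$ in the parameters. The signs of the $2^{O(n)}$ polynomials

$$\Lambda\psi_e(\mathbf a)-l\,\psi_e(\mathbf a'),\qquad l\in\{0,\dots,\Lambda\},\quad\mathbf a,\mathbf a'\in\mathcal T,$$

then determine all $\hat\psi_e$. So the tuple belongs to a family of size $2^{O(n^3)}$ that does not depend on $g$. Apply Proposition 2.3 to each member with $|\mathcal T|>\delta|\mathcal A|$ and take a union bound. □

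When there are many binary variables, the branching constraints carry too much information for Step 3. The next proposition supplies sets $\mathcal T_0$ on which they are constant. Its deletion step adapts the large-rectangle argument of [19].

**Proposition 2.5.** *Suppose that $z$ is binary and $1\le t\le m$, and put $\omega=3+\log m/\log n$. There is a family of at most $(2t+1)^{n^2}$ subsets of $\mathcal A$ with the following property. Every tree that branches on single variables and has $\tau\le2^n$ leaves has a leaf containing a member of the family of size at least $|\mathcal A|/(2\tau^\omega)$.*

*Proof.* Put $\varepsilon=1/(4tn^2)$. Since $n\ge4$ by (3), we have $\varepsilon\ge n^{-\omega}$. Start at the root with the set $\mathcal A$, and repeat the following steps.

1. Let $N$ be the current size of the set. While some variable takes some value on at least one but fewer than $\varepsilon N$ points, delete those points. Each variable-value pair is treated at most once, so at most $N/(2n^2)$ points are deleted.
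2. Descend while the branching variable is constant on the set. Stop if a leaf is reached.
3. Both children now receive at least $\varepsilon N$ points. The *share* of a child is its fraction of the leaves below the current node. If some child has share at most $1/n$, move to it. Otherwise, move to a child whose fraction of the points is at least its share. Keep only the points in the chosen child.

A move to a child of share $\gamma$ keeps at least a fraction $\gamma^\omega$ of the points, and $\gamma\le1-1/n$. The product of the chosen shares is at least $1/\tau$. Hence there are at most $n\ln\tau\le n^2-1$ moves, and together they keep at least a fraction $\tau^{-\omega}$. The at most $n^2$ executions of step 1 together keep at least one half.

The final set is determined by the sequence of variable-value pairs chosen in step 3, without reference to the tree. There are at most $(2t+1)^{n^2}$ such sequences. □

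## 3 Complexity results

### 3.1 Cost-independent formulations

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\Xi$ be any polytope, take a base with values in $[0,1]$ and $v>0$, and let $K,q,n$ satisfy (3). Consider a formulation (2) of the lifted instance with $m$ inequalities, $t$ integer variables and a guarantee $\alpha$ such that $\alpha v\le v_K-1/n$. Put*

$$E=(K+1)(q-\log m-C\log n).$$

*(i) We have $t\ge E$.*

*Moreover, with probability at least $1-2^{-n}$, the cost $f^g$ is admissible and the following hold for every complete tree with at most $n$ cuts on each root-to-leaf path, each from a split on at most $n$ variables.*

*(ii) If $t\le n$, the tree has at least $2^E$ leaves, whatever branchings it uses.*

*(iii) If $z$ is binary, with its bounds among the $m$ inequalities, and the tree branches on single variables, it has at least $2^{E/\omega}$ leaves, where $\omega=3+\log m/\log n$.*

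*Proof.* The vector $g$ is irregular with probability at most $2^{q+1}e^{-n^2/2}\le2^{-n-1}$, since $n\ge4$ and $q\le n/2$. If $E\le0$, nothing else is needed.

Assume $E>0$. Then $m<2^q\le2^n$ and $n\ge q>C$, so taking $C$ large makes $n$ as large as required. Also $E\le Lq\le n$. From (9),

$$\frac{2LJ}{\mu2^r}\le\frac{32\,m\,n^{23}}{2^q},$$

and therefore $2\delta\le2^{-E}$ when $C\ge26$.

If $t\le n$, apply Proposition 2.4 to $\mathcal T_0=\mathcal A$. Under the hypotheses of (iii) we have $t\le m$, and if $t\ge1$ we also apply it to every member of the family of Proposition 2.5. The total exceptional probability is $2^{O(n^3)}\exp(-n^4)\le2^{-n-1}$. Fix a regular $g$ outside these events.

(ii) Every point $w^{\mathbf a}$ satisfies all cuts on its path and lies in some leaf. Each leaf contains at most $\delta|\mathcal A|$ of these points, so there are at least $1/\delta\ge2^E$ leaves.

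(i) If $t>n$, then $t\ge E$. Otherwise, consider the polyhedron

$$B=\{z(w):w\in P,\ \theta(w)+f^g(w)\le0\}.$$

It is nonempty, since the root is not closed by (ii). It contains no integer point, since $\operatorname{val}(f^g)>0$.

Doignon's theorem [12] states that a finite system of linear inequalities in $\mathbb R^t$ with no integer solution has a subsystem of at most $2^t$ inequalities with no integer solution. As in [4], we use it as an optimality certificate. It implies that one inequality of $B$ is violated by $z(w^{\mathbf a})$ for at least $2^{-t}|\mathcal A|$ points $\mathbf a$.

These finitely many vectors lie in a closed halfspace $Z$ disjoint from $B$. The node $\{w\in P:z(w)\in Z\}$ is closed and simple for $\mathcal A$. Hence $2^{-t}\le\delta\le2^{-E}$.

(iii) By (i), $t\ge1$. Let the tree have $\tau$ leaves, where we may assume $\tau\le2^n$. Proposition 2.5 gives a leaf containing a member $\mathcal T_0$ of the family with $|\mathcal T_0|\ge|\mathcal A|/(2\tau^\omega)$. The variables fixed at this leaf are constant on $\mathcal T_0$, so the leaf is simple for $\mathcal T_0$. Therefore $1/(2\tau^\omega)\le\delta$, which gives $\tau\ge2^{E/\omega}$. □

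The first consequence determines what a given number of integer variables can achieve.

**Corollary 3.1.** *Fix a polytope $\Xi$ and a real number $\beta\ge1$. Consider families of polynomial-size formulations (2), one for each instance of (1) with uncertainty set $\Xi$, that use at most $\beta q$ integer variables besides those of $\mathcal X$. The best guarantee of such a family is exactly $\rho_{\lfloor\beta\rfloor}(\Xi)$, and $\lfloor\beta\rfloor$-adaptability attains it.*

*Proof.* Put $K=\lfloor\beta\rfloor$. Proposition 2.1(b) with $\ell=0$ attains $\rho_K(\Xi)$.

Suppose that a family has guarantee $\alpha<\rho_K(\Xi)$. Choose a base with $v_K>\alpha v>0$, so that $L>K$. After perturbing and scaling, we may assume that it has rational coefficients and values in $[0,1]$. Take $n=Lq$ and let $q$ grow. For large $q$, Theorem 1 applies with $m=q^{O(1)}$ and gives $t\ge(K+1-o(1))q>\beta q$, a contradiction. □

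The same proof excludes formulations of the lifted instances with $2^{o(q)}$ inequalities. We next compare exact formulations with column generation.

**Corollary 3.2.** *Let $S\ge2$ and $q>\lceil\log S\rceil$, and lift Example 1.1 with $n=S^2q$.*

*(a) There is an absolute constant $c_0$ such that, for $n^{c_0}\le m\le2^q$, the least number of integer variables in an exact formulation with at most $m$ inequalities is*

$$S\big(q-\log m\pm O(\log Sq)\big).$$

*The lower bound holds for every $m$.*

*(b) For every cost vector, column generation solves the instance in time $2^q$ times a polynomial in the input size.*

*(c) For every $c\ge1$ and all large $S$, there is a choice $q=O(\log S)$ for which column generation runs in polynomial time, while every exact mixed-binary formulation with at most $n^c$ inequalities needs $2^{\Omega(S\log S)}$ leaves in the setting of Theorem 1(iii).*

*Proof.* Here $L=S$, $v=1/S$ and $v_{S-1}-v\ge1/n$. Theorem 1 therefore applies with $\alpha=1$ and $K=S-1$, which gives the lower bound in (a). The upper bound is Proposition 2.1(b) with $K=S$ and $\ell=\log m-O(\log n)$.

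For (b), solve the pricing problem by enumerating the at most $2^q$ recourse solutions. The dual prices depend only on the mode, so pricing returns a cheapest configuration of some mode. Once that column is present, no other column of the same mode has negative reduced cost. At most $S$ columns are thus added.

For (c), take $q=\lceil(3c+3C+1)\log S\rceil$. For large $S$ we have $n\le S^3$, so $E\ge S\log S$ and $\omega\le3+c$. □

### 3.2 Reformulations that depend on the costs

Theorem 1 leaves open whether reading $f$ permits fewer binary variables. We treat this question for instances with no first stage, nonnegative costs, $\Xi=\Delta^S$ and pure binary recourse in $M$ variables.

A *reformulation scheme* consists of two polynomial-time algorithms. The first maps an instance, including its costs, to a mixed-binary linear program that has an optimal solution. The second, called the decoder, maps the instance and any optimal solution to a list of feasible recourse solutions. The cost of a list is the worst-case cost of its best member. $K$-adaptability is such a scheme. For $K\le S$, it uses $KM$ binary variables and returns a list of cost at most $S/K$ times the optimum.

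We use the following nonuniform hypothesis, a weak variant of those in [7].

**Assumption 3.1.** *There is $\varepsilon_0>0$ such that, for infinitely many $r$, the unsatisfiable 3-CNF formulas in $r$ variables are not recognized by a nondeterministic circuit of size $2^{\varepsilon_0r}$.*

**Theorem 2.** *Let $K=K(S)$ satisfy $1\le K<S$. Consider a reformulation scheme whose list costs less than $S/K$ times the optimum whenever the optimum is positive.*

*(i) If the scheme uses $O(KM^{1-\varepsilon})$ binary variables for some $\varepsilon>0$, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*(ii) Under Assumption 3.1, there is $\varepsilon>0$ such that the scheme uses more than $\varepsilon KM$ binary variables on instances with $M=3S$ and arbitrarily large $S$. In particular, an exact scheme uses $\Omega(M^2)$ binary variables on such instances.*

That short witnesses for conjunctions of instances can imply a collapse is known from [14], building on [13]. The use of a solver's choice among satisfiable formulas goes back to [17]. Our proof counts these choices to obtain the product $KM$.

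*Proof.* Fix positive integers $r,k,\ell$ with $r\ge2$, and put $S=r$ and $R=2^\ell$. An *array* has $k$ rows for each mode $i\in[S]$. Each row contains $R$ formulas in 3-CNF on $r$ variables.

An array defines an instance with $M=S+k(r+\ell)$ binary variables. A recourse solution selects a mode $i$ through a unit vector $s\in\{0,1\}^S$. For each of the $k$ rows of that mode, it selects a position and an assignment satisfying the formula in that position. Each clause gives one linear inequality. The cost is $\xi^\top s$.

If every row contains a satisfiable formula, the optimum is $1/S$. The returned list then costs less than $1/K$, so it uses at least $K+1$ modes.

*Claim. If the scheme uses fewer than $(K+1)k\ell$ binary variables on all these instances, then unsatisfiability in $r$ variables has nondeterministic circuits of size $(rkR)^{O(1)}$. The exponent depends only on the scheme.*

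To prove the claim, consider any assignment of the binary variables of the program. Solve the remaining linear program with a fixed polynomial-time algorithm, and run the decoder within its time bound. If this yields a feasible list with at least $K+1$ modes, take its first $K+1$ modes and the first solution for each. The *record* of the assignment consists of the corresponding $(K+1)k$ rows and the position selected in each. If every row contains a satisfiable formula, at least one record exists.

For $j\in[R]^{Sk}$, say that the array *passes for* $j$ if some record agrees with $j$. This can be verified in nondeterministic polynomial time.

Let $\mathcal D_1$ and $\mathcal D_0$ be arbitrary distributions on satisfiable and unsatisfiable formulas, respectively. Choose $j$ uniformly, and draw the entries in the positions $j$ independently from $\mathcal D_1$. Draw the other entries independently in one of two ways.

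- If they come from $\mathcal D_1$, the array is independent of $j$. There are at most $R^{(K+1)k}/2$ records, and each agrees with $j$ with probability $R^{-(K+1)k}$. The array passes with probability at most $1/2$.
- If they come from $\mathcal D_0$, every record agrees with $j$, because a record selects only satisfiable formulas. The array passes with probability 1.

Switch these entries from $\mathcal D_1$ to $\mathcal D_0$ one at a time. Some switch raises the passing probability by at least $\eta=1/(2SkR)$. By averaging, we can fix $j$ and all other entries while preserving this gap. We obtain a nondeterministic test on a single formula that accepts with probability at least $\eta$ higher under $\mathcal D_0$ than under $\mathcal D_1$.

There are finitely many such tests. By the minimax theorem, some distribution on tests has gap at least $\eta$ for every pair consisting of an unsatisfiable and a satisfiable formula. There are $2^{O(r^3)}$ pairs. By Hoeffding's inequality, some sample of $O(r^3/\eta^2)$ tests has a positive gap for all of them.

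A formula is therefore unsatisfiable exactly when at least a fixed number of the sampled tests accept it. This condition has a nondeterministic circuit of the stated size, which proves the claim.

For (i), we may assume $\varepsilon<1$. Take $\ell=1$ and $k=r^b$, where the integer $b$ satisfies $(b+1)(1-\varepsilon)<b$. Then $M^{1-\varepsilon}=o(k)$, and the claim gives circuits of polynomial size.

For (ii), take $k=1$ and $\ell=\lceil3\varepsilon r\rceil$ with $\varepsilon\le1/3$, and add unused variables so that $M=3r$. Suppose that the scheme uses at most $\varepsilon KM\le K\ell$ binary variables for all large $r$. The claim then gives circuits of size $2^{O(\varepsilon r)}r^{O(1)}$. For small $\varepsilon$, this contradicts Assumption 3.1. An exact scheme satisfies the hypothesis of the theorem with $K=S-1$. □

## 4 Conclusion

We have shown that the copies of the recourse in $K$-adaptability are unavoidable in the worst case. For every uncertainty polytope, no polynomial-size cost-independent formulation has a better guarantee with the same number of integer variables. On our instances, doubling the size of an exact formulation saves essentially one integer variable per uncertain parameter, all the way from $K$-adaptability to the Dantzig-Wolfe model. Under Assumption 3.1, reading the costs saves at most a constant factor in the worst case for exact reformulation of pure binary problems. This gives a worst-case answer to the question in [2] about better formulations, and a structural reason to prefer decomposition.

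Several questions remain. Our tree bounds do not cover unlimited cost-dependent cuts, and we do not know whether the factor $\omega$ in Theorem 1(iii) can be removed. The argument does not extend directly to semidefinite formulations. It would also be useful to determine the corresponding trade-off for the knapsack and capital budgeting problems of [2].
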